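# Lookahead Spectral Pursuit: Uniform Gaussian Recovery Beyond Linear Programming for Binary Signals, and for Sparse Signals at High Sampling Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract**

A uniform recovery guarantee asks one measurement matrix to serve all signals of a class. For an $m\times n$ Gaussian matrix, the benchmark among efficient noise-tolerant decoders is linear programming (LP). This paper designs an algorithm called lookahead spectral pursuit (LSP), which costs $O(n^3)$ operations per iteration, with a very large constant. We prove three uniform guarantees, each stable under noise and valid with high probability.

1. For every fixed ratio $m/n\in(0,1)$, LSP recovers all binary signals up to a sparsity that exceeds the uniform LP threshold by a positive multiple of $n$.
2. For every fixed ratio in $(\alpha_0,1)$, where $\alpha_0\approx0.982$, it recovers all binary signals.
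3. There is a constant $\rho^*\in(0.3108,0.3174)$ such that, for $\rho<\rho^*$ and $m/n$ sufficiently close to 1, it recovers all real $\rho n$-sparse signals. Basis pursuit cannot pass $\rho\approx0.239$.

For $\rho^*<\rho<1/2$ and $n^{2/3}\ll n-m\le n/2$, we show that uniform recovery would solve a testing problem on which low-degree polynomials fail. If that problem is hard for polynomial-time algorithms, then $\rho^*$ is the exact computational threshold when $n^{2/3}\ll n-m\ll n$.

*Mathematics subject classification:* 94A12, 60D05, 68Q17.

*Key words:* Binary sparse signal, Uniform recovery, Strong threshold, Spectral method.

## 1. Introduction

We consider the recovery of a signal $x\in\mathbb R^n$ from
$$y=Ax+w, \tag{1.1}$$
where $A\in\mathbb R^{m\times n}$, $m<n$, has independent $\mathcal N(0,1/m)$ entries and $w$ is arbitrary noise. The signal is either binary, meaning $x\in\{0,1\}^n$, or $K$-sparse with real entries. A guarantee is *uniform* if it holds for all signals of the class at once, including signals chosen after $A$ is seen.

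Wen [22] proved uniform guarantees for the binary least squares (BLS) algorithm. For Gaussian matrices they need $m$ to grow at least like $K^2$, and that paper ends by asking for a greedy method that needs only $O(K\log n)$ measurements. This order is attained by general methods such as CoSaMP [17]. We study the sharper question behind it: for given $m$ and $n$, how large a sparsity can an efficient algorithm handle uniformly?

The benchmark is the *strong threshold* of LP, studied by Donoho and Tanner [5, 7, 8]. For binary signals, let $K_{\rm LP}(A)$ be the largest $K$ such that every binary $K$-sparse $x$ is the only point of
$$\{z\in[0,1]^n:\ Az=Ax,\ \mathbf 1^\top z=\mathbf 1^\top x\}. \tag{1.2}$$
If this set has a second point, then $x$ is not the unique solution of basis pursuit or of box-constrained least squares, even when its number of ones is known.

For real signals, the problem is equivalent to correcting $K$ adversarial errors in a random code of length $n$ and dimension $n-m$ [2]. Dwork, McSherry and Talwar [9] showed that, as $m/n\to1$, basis pursuit corrects exactly the fraction
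$$\rho_{\rm LP}=\Pr\big(|G|>\sqrt{2\ln2}\big)\approx0.239.$$
See also [13]. Here and below, $G$ is a standard normal variable.

Several methods improve on LP under other requirements:

- Global $\ell_p$ minimization with $p<1$ has a larger strong threshold as $m/n\to1$ [21], but is not known to be efficiently computable there.
- Nonconvex message passing improves the threshold for signals independent of $A$ [6]. Stojnic [20] discusses the challenge of improving on LP across signal classes.
- Lattice reduction recovers binary signals from very few measurements, but needs extremely small noise [10].
- Sum-of-squares methods tolerate many errors [12, 19], but their guarantees need $n$ to be a higher power of $n-m$.

We know of no earlier efficient, noise-tolerant decoder proved to pass the strong LP threshold on Gaussian matrices when $m$ and $n-m$ are both proportional to $n$.

Our results involve two constants. The first is
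$$\alpha_0=1-\frac12\inf_{\lambda>0}\mathbb E\Big(\sqrt{1+(|G|-\lambda)^2}-\lambda\Big)^2. \tag{1.3}$$
The expectation is continuous and positive for $\lambda\ge0$ and tends to 1 as $\lambda\to\infty$, so $\alpha_0<1$. Numerical integration gives $\alpha_0\approx0.982$. The second is
$$\rho^*=\inf\big\{\Pr(Y\ne G):\ \mathbb E[G\mid Y]=0,\ \ \mathbb E[G^2\mid Y]=1\big\}, \tag{1.4}$$
where the infimum is over real random variables $Y$ defined jointly with $G$. It is the least corruption that makes the first two conditional moments of a Gaussian uninformative. Appendix A proves
$$0.3108<\rho^*<0.3174. \tag{1.5}$$

The contributions are the following.

- We design LSP. For every $\alpha\in(0,1)$ there is $\gamma>0$ such that, with $m=\lceil\alpha n\rceil$ and with high probability, it stably recovers all binary signals with at most $K_{\rm LP}(A)+\gamma n$ ones (Theorem 3.1).
- If $\alpha_0<\alpha<1$, the same holds for all binary signals (Theorem 3.2). The program (1.2) cannot do this for any $m\le n-2$.
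- For every $\rho<\rho^*$ and all $m<n$ with $m/n$ close enough to 1, with high probability LSP stably recovers all real $\rho n$-sparse signals (Theorem 3.3). In particular, Gaussian codes of small constant rate can be decoded in polynomial time from 31% adversarial errors.
- For $\rho^*<\rho<1/2$ and $n^{2/3}\ll n-m\le n/2$, we prove a matching lower bound against low-degree tests (Theorem 4.1). Its extension to all polynomial-time algorithms is an assumption, which we do not prove.

Section 2 presents the algorithm. Section 3 proves the recovery guarantees, and Section 4 proves the lower bound. Section 5 lists open problems.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\Omega$ for the support of $x$, and $A^\dagger$ for the pseudoinverse. Let $V=\ker A$, and let $P$ be the orthogonal projector onto $V$. For $z\in\mathbb R^n$, the vector $\bar z$ is obtained by clipping each entry to $[0,1]$, and $\mu_z$ is the empirical law of the entries. The quadratic Wasserstein distance is $W_2$. "With high probability" means with probability tending to 1 as $n\to\infty$.

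## 2. The New Algorithm

### 2.1. Lookahead spectral pursuit

Let $\mathcal X$ be $\{0,1\}^n$ in the binary case and the set of $K$-sparse vectors in the sparse case. Put
$$\Phi(z)=\operatorname{dist}(z,\mathcal X).$$
This distance is computed by rounding or sorting. LSP moves in the affine space $\{z:Az=y\}$ and tries to decrease $\Phi$.

The algorithm has one parameter, an even integer $L\ge4$. Set
$$\eta=L^{-3},\qquad R=2L^3.$$
Let $z$ satisfy $\Phi(z)>0$. Put $\tau=1$ in the binary case and $\tau=\Phi(z)/\sqrt n$ in the sparse case. The points $j\tau/L$, for integers $|j|\le L^2$, cut the real line into $2L^2+2$ intervals. Each cut point is assigned to the interval on its right. A *cell* is the set of indices $i$ for which $z_i$ lies in a given interval.

The *dictionary* $\mathcal D(z)$ consists of the following unit vectors of $V$.

1. The vectors $Pf/\|Pf\|$, where $f$ is the indicator of a cell or $f=z-\bar z$, whenever $Pf\neq0$.
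2. For each diagonal matrix $D$ whose diagonal is constant on cells and takes values in $\{1,\dots,L\}$, orthonormal eigenvectors for the $R$ smallest eigenvalues of the self-adjoint operator $PD:V\to V$. If $\dim V<R$, we take a full eigenbasis.

A *move* replaces $z$ by
$$z\pm\tfrac12\eta\,\Phi(z)\,u,\qquad u\in\mathcal D(z). \tag{2.1}$$
There are no moves from a point with $\Phi(z)=0$.

**Algorithm 2.1: Lookahead Spectral Pursuit.**

> **Input:** $y$, $A$, $\mathcal X$, $L$ and an iteration count $N$.
>
> **Initialize:** $z^0=A^\dagger y$.
>
> **For** $k=1,\dots,N$:
> 1. List all points reachable from $z^{k-1}$ in at most $L^8$ moves, including $z^{k-1}$.
> 2. Let $z^k$ minimize $\Phi$ on this list.
>
> **Output:** a point $\hat x\in\mathcal X$ nearest to $z^N$.

### 2.2. Complexity analysis

We work in real arithmetic and count a symmetric eigendecomposition as $O(n^3)$ operations. The size of $\mathcal D(z)$ is bounded in terms of $L$ alone, and hence so is the length of the list in step 1. The total cost is $O_L(Nn^3)$.

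In all our theorems $L$ is independent of $n$. Its effect on the constant is enormous, so LSP establishes polynomial complexity and is not offered as a practical decoder.

### 2.3. Comparison with existing algorithms

Like BLS, LSP takes steps of prescribed length and selects among them by a residual. Its directions are different: they lie in the null space and depend on the current iterate.

The ingredients have precedents. Eigenvectors of matrices weighted by a function of the observations are used in phase retrieval and single-index models [15, 16]. Enumeration over a small exceptional eigenspace is used in algorithms for unique games [1].

The difficulty here is that the signal, and therefore every weight matrix $D$, may depend on $A$. An adversary can then create spurious eigenvectors. We show that it can create only boundedly many, so lookahead can try them all.

## 3. Sufficient Conditions for Uniform Recovery with LSP

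We say that LSP *stably recovers* $x$ if, for every $w$ and $N$,
$$\|\hat x-x\|\le C\big(\|A^\dagger w\|+2^{-N}\|x\|\big), \tag{3.1}$$
where $C$ depends only on the fixed parameters $\alpha$ or $\rho$ of the theorem.

If $m/n$ tends to a limit below 1, then $\|A^\dagger\|=O(1)$ with high probability. For binary signals, (3.1) then gives exact recovery in $O(\log n)$ iterations whenever $\|w\|$ is below a positive constant.

### 3.1. Properties of the null space

Let $g$ be a standard Gaussian vector in $\mathbb R^n$. The width of a closed subset $\mathcal C$ of the unit sphere is $\omega(\mathcal C)=\mathbb E\max_{q\in\mathcal C}\langle g,q\rangle$. Gordon's theorem [11] implies that a standard Gaussian $m\times n$ matrix $B$ satisfies
$$\mathbb E\min_{q\in\mathcal C}\|Bq\|\ge\sqrt m-1-\omega(\mathcal C).$$

**Lemma 3.1.** *Suppose $\omega(\mathcal C)\le\sqrt m-1-t$ with $t>0$. The probability that $\mathcal C\cap V$ contains $r$ orthonormal vectors is at most $e^{-rt^2/2}$.*

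*Proof.* Put $B=\sqrt m A$. Let $F(B)$ be the minimum of the Frobenius norm $\|BQ\|_F$ over matrices $Q$ with $r$ orthonormal columns in $\mathcal C$. If there is no such $Q$, there is nothing to prove.

Since $\|Q\|=1$, the function $F$ is 1-Lipschitz in the Frobenius norm. Also $F(B)\ge\sqrt r\min_{q\in\mathcal C}\|Bq\|$, so $\mathbb EF\ge\sqrt r\,t$. Gaussian concentration gives $\Pr(F=0)\le e^{-rt^2/2}$. □

**Lemma 3.2.** *For each $\varepsilon\in(0,1)$ there is $c>0$ with the following property. Let $U\subset\mathbb R^n$ be a uniformly random subspace of codimension $k$. Fix at most $7^n$ subspaces, each of dimension at most $k-\varepsilon n$. With probability at least $1-2e^{-n/2}$, every $u$ in their union satisfies $\operatorname{dist}(u,U)\ge c\|u\|$.*

*Proof.* Write $U=\ker B$, where $B$ is a standard Gaussian $k\times n$ matrix. We have $\|B\|\le3\sqrt n$ except with probability $e^{-n/2}$.

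Since $k\ge\varepsilon n$, the bound $\Pr(\chi_k^2\le tk)\le(et)^{k/2}$ gives, for a fixed unit vector $u$,
$$\Pr\big(\|Bu\|\le6c\sqrt n\big)\le(10c/\sqrt\varepsilon)^k.$$
The unit sphere of each fixed subspace has a $c$-net of size at most $(3/c)^{k-\varepsilon n}$. The union bound over all net points is at most $(210c^\varepsilon/\sqrt\varepsilon)^n$, which is below $e^{-n}$ for small $c$.

Outside these events, $\|Bu\|\ge3c\sqrt n$ for every unit vector in the union. Finally, $\operatorname{dist}(u,U)\ge\|Bu\|/\|B\|$. □

Put $\beta=\sqrt{m/n}-2/L$, and assume $\beta>0$. We call $A$ *$(L,c)$-regular* if it has full row rank and satisfies the following conditions.

- **(R1)** For every diagonal $D$ with diagonal entries in $\{1,\dots,L\}$, the operator $PD:V\to V$ has fewer than $R$ eigenvalues below $\beta^2n/\operatorname{tr}D^{-1}$.
- **(R2)** Every $h\in V$ with $\|h\|^2=n$ satisfies $W_2^2(\mu_h,\mathcal N(0,1))\le2-2\beta$.
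- **(R3)** If $u$ has at most five distinct entries or at most $0.9m$ nonzero entries, then $\operatorname{dist}(u,V)\ge c\|u\|$. Moreover, $\|h\|_1\ge c\sqrt n\|h\|$ for all $h\in V$.

Bounds like (R2) are known in projection pursuit [18], and (R3) is standard. We include their proofs.

**Lemma 3.3.** *For each $a\in(0,1)$ there is $c=c(a)\in(0,1]$ such that, for every fixed $L>2/\sqrt a$, the matrix $A$ is $(L,c)$-regular with high probability, uniformly for $an\le m<n$.*

*Proof.* For (R1), fix $D$ and consider the unit vectors with $q^\top Dq\le\beta^2n/\operatorname{tr}D^{-1}$. Since
$$\langle g,q\rangle\le\|D^{-1/2}g\|\,(q^\top Dq)^{1/2},$$
this set has width at most $\beta\sqrt n$. For large $n$, apply Lemma 3.1 with $r=R$ and $t=\sqrt n/L$. There are $L^n$ choices of $D$, so the failure probability is at most $L^ne^{-Ln}$.

For (R2), consider the closure of the set of unit vectors $q\in\mathbb R^n$ such that $h=\sqrt n\,q$ violates the inequality. For any $q$ in it, every coupling of $H\sim\mu_h$ with $G$ has $\mathbb E[HG]\le\beta$. Coupling $\mu_g$ optimally with $G$ and using the Cauchy–Schwarz inequality gives
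$$\langle g,q\rangle\le\sqrt n\,\big(\beta+W_2(\mu_g,\mathcal N(0,1))\big).$$
The expectation of the Wasserstein term tends to zero. Thus Lemma 3.1 applies with $r=1$ and $t=\sqrt n/L$.

The first part of (R3) follows from Lemma 3.2 with $\varepsilon=a/10$. For the second, let $u$ keep the $k=\lfloor0.9m\rfloor$ entries of $h$ of largest magnitude. Then
$$c\|u\|\le\|h-u\|\le\|h\|_1/\sqrt k.$$
The claim follows after decreasing $c$. □

### 3.2. Convergence and stalled states

From now on, $c$ is fixed and $L$ is large enough that
$$\beta>0,\qquad \eta\le c/4,\qquad e^{-cL^2/16}\le c/4.$$
We assume that $A$ is $(L,c)$-regular, and that $2K\le0.9m$ in the sparse case.

Every point visited by LSP has the form
$$z=x+e-h,\qquad e=A^\dagger w,\qquad h\in V. \tag{3.2}$$
Let $x'\in\mathcal X$ be nearest to $z$. Since $x-x'=h-e+(z-x')$, condition (R3) gives
$$\|x-x'\|\le c^{-1}\big(\Phi(z)+\|e\|\big),\qquad \|h\|\le2c^{-1}\big(\Phi(z)+\|e\|\big). \tag{3.3}$$
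Also $\Phi(z)\le\|h\|+\|e\|$. Consequently,
$$\tfrac c4\|h\|\le\Phi(z)\le2\|h\|\qquad\text{whenever }\|e\|<\eta\|h\|. \tag{3.4}$$

A point (3.2) is a *stalled state for $x$ at level $L$* if $\|e\|<\eta\|h\|$ and
$$|\langle u,h\rangle|\le\eta\|h\|\quad\text{for all }u\in\mathcal D(z).$$

**Lemma 3.4.** *If $x\in\mathcal X$ has no stalled state at level $L$ for any $w$, then (3.1) holds with $C=5L^3/c$.*

*Proof.* Suppose $\|e\|<\eta\|h\|$. Some $u\in\pm\mathcal D(z)$ satisfies $\langle u,h\rangle>\eta\|h\|$. The corresponding move replaces $h$ by $h-tu$, where (3.4) gives $c\eta\|h\|/8\le t\le\eta\|h\|$. Hence
$$\|h-tu\|^2\le\|h\|^2-t\eta\|h\|\le(1-c\eta^2/8)\|h\|^2.$$
Starting from any point (3.2), some sequence of at most $L^8$ moves therefore reaches an error $h'$ with
$$\|h'\|\le\max\{c\|h\|/4,\ L^3\|e\|\}.$$
By (3.3) and the selection rule,
$$\Phi(z^k)\le\tfrac12\Phi(z^{k-1})+2L^3\|e\|.$$
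Initially $h=Px$, so $\Phi(z^0)\le\|x\|+\|e\|$. Iterating the last display and applying the first inequality in (3.3) proves the lemma. □

It remains to exclude stalled states. At such a state, every vector $f$ that is constant on cells satisfies
$$|\langle f,h\rangle|\le\eta\sqrt{2L^2+2}\,\|f\|\|h\|\le2L^{-2}\|f\|\|h\|. \tag{3.5}$$
For a matrix $D$ used in the dictionary, at most a fraction $R\eta^2=2L^{-3}$ of $\|h\|^2$ lies on the selected eigenvectors. Thus (R1) gives
$$\frac{h^\top Dh}{\|h\|^2}\cdot\frac{\operatorname{tr}D^{-1}}n\ge(1-2L^{-3})\beta^2. \tag{3.6}$$
The same count shows that a stalled state requires $\dim V>R$. In particular, $n\to\infty$ along any sequence of stalled states with $L\to\infty$.

We shall take limits along such sequences, with $c$ fixed and the sequence index suppressed. Write $\sigma=\|h\|/\sqrt n$.

**Lemma 3.5.** *Consider stalled states with $L\to\infty$ and $m/n\to\alpha\in(0,1]$. Suppose that the empirical law of $(z_i/\tau,h_i/\sigma)$ converges weakly on $[-\infty,\infty]\times\mathbb R$ to the law of $(Z,H)$, and that $\mathbb EH^2=1$. Then:*

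1. *$\mathbb E[H\mid Z]=0$.*
2. *For every positive continuous real function $f$ on $[-\infty,\infty]$,*
$$\mathbb E[f(Z)H^2]\;\mathbb E[1/f(Z)]\ge\alpha.$$
3. *There is a coupling of $H$ with $G$ such that $\mathbb E[HG]\ge\sqrt\alpha$.*

*Proof.* The second moments converge, so the squares of $h_i/\sigma$ are uniformly integrable under the empirical laws. As $L\to\infty$, any continuous real function on $[-\infty,\infty]$ is uniformly approximated by functions constant on the intervals with cut points $j/L$, $|j|\le L^2$.

Part 1 now follows from (3.5). For part 2, multiply such an approximation of $f$ by $L/\max f$ and round to $\{1,\dots,L\}$. The relative error tends to zero uniformly. Since (3.6) is invariant under scaling of $D$, we may pass to the limit in it.

Finally, (R2) gives $W_2^2(\operatorname{law}(H),\mathcal N(0,1))\le2-2\sqrt\alpha$, which is part 3. □

### 3.3. Sufficient conditions for binary signals

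For binary signals, a stalled iterate behaves like a vector of conditional probabilities.

**Lemma 3.6.** *Let $\mathcal X=\{0,1\}^n$, and consider stalled states with $L\to\infty$ and $m/n\to\alpha>0$. Put $\tilde h=x-\bar z$. Then $\|\tilde h-h\|=o(\sqrt n)$. Along a subsequence, $\sigma\to\sigma_0>0$ and the empirical law of $(x_i,\bar z_i)$ converges to that of a pair $(X,Z)\in\{0,1\}\times[0,1]$. With $S=Z(1-Z)$,*
$$\mathbb E[X\mid Z]=Z,\qquad \mathbb ES=\sigma_0^2,\qquad \mathbb E\sqrt S\ge\sqrt\alpha\,\sigma_0. \tag{3.7}$$
*Moreover, $\mathbb E[(X-Z)G]\ge\sqrt\alpha\,\sigma_0$ for some coupling with $G$.*

*Proof.* Let $v=z-\bar z$. Since $x\in[0,1]^n$, we have $\langle v,x-z\rangle\le-\|v\|^2$. Since $x-z=h-e$ and $v$ is used in the dictionary,
$$\|v\|^2\le|\langle v,h\rangle|+|\langle v,e\rangle|\le2\eta\|v\|\|h\|.$$
Hence $\|\tilde h-h\|\le3\eta\|h\|$. The entries of $\tilde h$ are bounded, so $\sigma$ is bounded. Both $\|v\|$ and $\|\tilde h-h\|$ are therefore $o(\sqrt n)$.

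To bound $\sigma$ below, let $f_i=1$ if $z_i\in(-\infty,0)\cup[1/2,1)$ and $f_i=-1$ otherwise. This vector is constant on cells because $L$ is even. If $|x_i-z_i|<1/2$, then $f_i(x_i-z_i)=|x_i-z_i|$. In all cases,
$$f_i(x_i-z_i)\ge|x_i-z_i|-4(x_i-z_i)^2.$$
Sum over $i$ and divide by $n\sigma$. By (3.5) and (R3),
$$2L^{-2}+\eta\ge c-\eta-4(1+\eta)^2\sigma.$$
Thus $\liminf\sigma\ge c/4$.

Pass to a convergent subsequence. Then $\mathbb E(X-Z)^2=\sigma_0^2$, so Lemma 3.5 applies with $H=(X-Z)/\sigma_0$. Part 1 gives $\mathbb E[X\mid Z]=Z$, and hence $\mathbb E[(X-Z)^2\mid Z]=S$. In part 2, take
$$f(t)=\big(\bar t(1-\bar t)+\varepsilon\big)^{-1/2}$$
and let $\varepsilon\to0$. This proves (3.7). Part 3 gives the last assertion. □

The first theorem compares LSP with LP on the same matrix. Its proof does not require the value of the LP threshold.

**Theorem 3.1.** *Fix $\alpha\in(0,1)$ and let $m=\lceil\alpha n\rceil$. There are $L$ and $\gamma>0$, depending only on $\alpha$, such that with high probability LSP with $\mathcal X=\{0,1\}^n$ stably recovers every binary $x$ satisfying*
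$$|\Omega|\le K_{\rm LP}(A)+\gamma n.$$

*Proof.* We need one further property. For each positive integer $j$, Lemma 3.2 applied to $V^\perp$ gives $c_j>0$ such that, with high probability,
$$\operatorname{dist}(u,V^\perp)\ge c_j\|u\|\quad\text{if $u$ is constant on at least $m+n/j$ coordinates.} \tag{3.8}$$
Indeed, these vectors lie in at most $2^n$ subspaces of dimension at most $n-m-n/j+1$.

We claim that, for some $L$, no regular matrix satisfying (3.8) for all $j\le L$ admits a stalled state with $|\Omega|\le K_{\rm LP}(A)+n/L$. By Lemmas 3.3 and 3.4, this proves the theorem with $\gamma=1/L$.

Suppose the claim fails. Take counterexamples with $L\to\infty$, and apply Lemma 3.6.

*Step 1: we show that $\Pr(X\ne Z)\le\alpha$.* Otherwise, there are $j$ and $\zeta>0$ such that
$$\Pr(|X-Z|>\zeta)>\alpha+1/j. \tag{3.9}$$
Choose $\Gamma\subset\Omega$ with $|\Gamma|\le K_{\rm LP}(A)$ and $|\Omega\setminus\Gamma|\le n/L$. The subspace $V\cap\mathbf 1^\perp$ misses the open orthant of vectors positive on $\Gamma$ and negative elsewhere. Indeed, if it contained such a vector $v$, then $\mathbf 1_\Gamma-tv$ would be a second point of (1.2) for the signal $\mathbf 1_\Gamma$ and small $t>0$.

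By separation, there is a vector
$$\nu=\nu'+\xi\mathbf 1,\qquad \nu'\in V^\perp,\qquad \|\nu\|=\sqrt n,$$
which is nonnegative on $\Gamma$ and nonpositive elsewhere. Applying (3.8) to $\xi\mathbf 1$ gives $|\xi|\le1/c_j$. Hence (3.5) yields
$$\langle\nu,h\rangle=\xi\langle\mathbf 1,h\rangle=o(n).$$

Now $\tilde h$ is nonnegative on $\Omega$, nonpositive elsewhere, and bounded by 1. Therefore
$$\sum_i|\nu_i\tilde h_i|\le\langle\nu,\tilde h\rangle+2\sum_{i\in\Omega\setminus\Gamma}|\nu_i|\le o(n)+\frac{2n}{\sqrt L}=o(n).$$
By (3.9) and Markov's inequality, there is a set $J$ of at least $m+n/j$ indices on which $\max_{i\in J}|\nu_i|=o(1)$.

Let $\nu_J$ be $\nu$ with the entries outside $J$ set to zero. The vector $u=\nu'-\nu_J$ equals $-\xi$ on $J$ and is within $o(\sqrt n)$ of $V^\perp$. By (3.8), $\|u\|=o(\sqrt n)$, and so $\xi=o(1)$. Then $\nu=u+\nu_J+\xi\mathbf 1$ has norm $o(\sqrt n)$, a contradiction.

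*Step 2: we show that the error is nearly five-valued.* By (3.7), the events $\{X\ne Z\}$ and $\{S>0\}$ agree almost surely. Step 1 and the Cauchy–Schwarz inequality give
$$\alpha\,\mathbb ES\le(\mathbb E\sqrt S)^2\le\Pr(S>0)\,\mathbb ES\le\alpha\,\mathbb ES.$$
Equality forces $S$ to be constant on $\{S>0\}$. Thus, for some $p\in(0,1)$,
$$X-Z\in\{0,\pm p,\pm(1-p)\}\quad\text{almost surely}.$$
Round the entries of $\tilde h$ to these five values. The resulting vector has norm $(\sigma_0+o(1))\sqrt n$ and distance $o(\sqrt n)$ from $V$. This contradicts (R3). □

At high sampling ratios, the sparsity restriction can be removed.

**Theorem 3.2.** *Fix $\alpha\in(\alpha_0,1)$ and let $m=\lceil\alpha n\rceil$. There is $L$, depending only on $\alpha$, such that with high probability LSP with $\mathcal X=\{0,1\}^n$ stably recovers every $x\in\{0,1\}^n$.*

*Proof.* By Lemmas 3.3 and 3.4, it suffices to find a level at which no regular matrix admits a stalled state. If there is none, Lemma 3.6 produces a pair $(X,Z)$.

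Put $U=2|X-Z|$ and $s=2\sigma_0$. Then $U\in[0,2]$ and $U(2-U)=4S$. For a suitable coupling,
$$\mathbb EU=s^2,\qquad \mathbb E\sqrt{U(2-U)}\ge\sqrt\alpha\,s,\qquad \mathbb E[U|G|]\ge\sqrt\alpha\,s. \tag{3.10}$$
Set $\lambda=\sqrt\alpha/s$ and $F=\sqrt{1+(|G|-\lambda)^2}$. The point $(U-1,\sqrt{U(2-U)})$ lies on the unit circle, so
$$U(|G|-\lambda)+\sqrt{U(2-U)}\le|G|-\lambda+F.$$
By (3.10), the left side has expectation at least $2\sqrt\alpha\,s-\lambda s^2=\alpha/\lambda$. Since $\mathbb EF^2=2-2\lambda\mathbb E|G|+\lambda^2$, we obtain
$$\alpha\le\lambda\,\mathbb E(|G|-\lambda+F)=1-\tfrac12\mathbb E(F-\lambda)^2\le\alpha_0.$$
This is a contradiction. □

In contrast, (1.2) fails on some binary signal whenever $m\le n-2$. Take a nonzero $v\in V\cap\mathbf 1^\perp$, and let $x$ indicate its positive entries. Then $x-tv$ is feasible for small $t>0$. This obstruction underlies the absence of a nontrivial strong threshold for the hypercube in [8].

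### 3.4. Sufficient condition for real sparse signals

**Theorem 3.3.** *For each $\rho\in(0,\rho^*)$ there is $L$ with the following property. Let $K=\lfloor\rho n\rfloor$ and $(1-1/L)n\le m<n$. With high probability, LSP with $\mathcal X$ the set of $K$-sparse vectors stably recovers every $x\in\mathcal X$.*

*Proof.* Take $c=c(3/4)$ in Lemma 3.3. By (1.5), $2K\le0.9m$ whenever $m\ge3n/4$. It again suffices to find a level at which no regular matrix, now with $m\ge(1-1/L)n$, admits a stalled state.

Suppose there is none. Take stalled states with $L\to\infty$, so that $m/n\to1$. By (3.4), we can pass to a subsequence on which
$$\tau/\sigma\to\kappa\in[c/4,2]$$
and the empirical law of $(z_i/\tau,h_i/\sigma)$ converges to that of a pair $(Z,H)$. Condition (R2) shows that $H$ is standard normal. Thus Lemma 3.5 applies with $\alpha=1$, and $\mathbb E[H\mid Z]=0$.

Let $f$ be a continuous real function on $[-\infty,\infty]$. Apply part 2 of that lemma to $1+tf$. For small $t$ of either sign,
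$$\big(1+t\,\mathbb E[f(Z)H^2]\big)\big(1-t\,\mathbb Ef(Z)+O(t^2)\big)\ge1.$$
The coefficient of $t$ must vanish. Hence $\mathbb E[H^2\mid Z]=1$.

For $i\notin\Omega$, equation (3.2) reads
$$\frac{h_i}\sigma+\frac\tau\sigma\cdot\frac{z_i}\tau=\frac{e_i}\sigma.$$
The right side has mean square at most $\eta^2$. For each $\zeta>0$, the left side is therefore at most $\zeta$ in magnitude on at least $(1-\rho-\eta^2/\zeta^2)n$ indices. Passing to the limit and then letting $\zeta\to0$ gives
$$\Pr(H=-\kappa Z)\ge1-\rho.$$

Put $Y=-\kappa Z$ when $Z$ is finite and $Y=0$ otherwise. Since $Y$ is a function of $Z$, the pair $(H,Y)$ is admissible in (1.4). This implies $\rho^*\le\rho$, a contradiction. □

The theorem places no restriction on the nonzero values. If $w=0$, the support of $\hat x$ contains $\Omega$ after
$$O\big(1+\log(\|x\|/\min_{i\in\Omega}|x_i|)\big)$$
iterations. Least squares on that support then returns $x$ exactly.

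## 4. A Matching Lower Bound for Low-Degree Tests

Fix $\rho\in(\rho^*,1/2)$. Choose a pair $(G,Y)$ admissible in (1.4) with $\Pr(Y\neq G)<\rho$. We make two modifications, each of which preserves these properties.

First, we replace $Y$ by zero whenever $|Y|$ exceeds a large constant, so that $Y$ is bounded. Second, with a small constant probability we replace $Y$ by an independent copy. The second step is not needed in the proof. It supplies the noise customarily required when low-degree bounds are used as evidence of hardness [14].

Put $d=n-m$. Define two distributions of a pair $(M,b)$. In both, $M$ is a standard Gaussian $n\times d$ matrix.

- Under $\mathbb Q$, the entries of $b$ are independent copies of $Y$, independent of $M$.
- Under $\mathbb P$, draw an independent uniform unit vector $\theta\in\mathbb R^d$. Then draw the $b_i$ independently from the law of $Y$ given $G=(M\theta)_i$.

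The second distribution is a single-index model of generative exponent at least three, in the sense of Damian, Pillaud-Vivien, Lee and Bruna [3]. Part 2 below follows their low-degree method. Conditional moment matching was also used for robust regression lower bounds in [4]. What is new is that this obstruction meets the uniform guarantee of Theorem 3.3.

**Theorem 4.1.** *Let $\rho^*<\rho<1/2$, $d\le n/2$ and $d^3/n^2\to\infty$. Put $K=\lfloor\rho n\rfloor$.*

1. *Suppose a decoder has the following property with high probability over $A$: for every $K$-sparse $x$, it maps $(A,Ax)$ to a $K$-sparse $\hat x$ with $\|\hat x-x\|\le\|x\|/n$. Then one call to it and $O(n^3)$ further operations distinguish $\mathbb P$ from $\mathbb Q$ with error probability $o(1)$.*
2. *Let $F(M,b)$ be a polynomial in $M$ of degree at most $10^{-6}d^3/n^2$, whose coefficients are arbitrary square-integrable functions of $b$. Uniformly over such $F$,*
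$$|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}F}.$$

*Proof.* For part 1, let the columns of $Q$ be a uniformly random orthonormal basis of $\operatorname{range}(M)^\perp$. Draw an independent $m\times n$ matrix $A_0$ with $\mathcal N(0,1/m)$ entries, and put
$$A=(A_0A_0^\top)^{1/2}Q^\top.$$
By rotational invariance, $A$ has the law in (1.1), and $V=\operatorname{range}(M)$. Run the decoder on $(A,Ab)$. Declare $\mathbb P$ if it returns, within its time bound, a $K$-sparse $\hat x$ with $\operatorname{dist}(b-\hat x,V)\le1$.

Under $\mathbb P$, the vector $x=b-M\theta$ is $K$-sparse and has norm $O(\sqrt n)$ with high probability. Since $Ax=Ab$, the test declares $\mathbb P$ with high probability.

Under $\mathbb Q$, the subspace $V$ is independent of $b$. Apply Lemma 3.2 to the subspaces spanned by $b$ and $K$ coordinate vectors. With high probability,
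$$\operatorname{dist}(b-x',V)\ge c'\|b-x'\|$$
for every $K$-sparse $x'$ and a constant $c'>0$. Also $\Pr(Y\ne0)>1-\rho>\rho$, so $\Pr(|Y|>\zeta)>\rho$ for some $\zeta>0$. With high probability, $\|b-x'\|$ is therefore at least a positive multiple of $\sqrt n$ for all such $x'$. The test then declares $\mathbb Q$.

For part 2, let $\mathsf h_k$ be the orthonormal Hermite polynomials. Put
$$\zeta_k(Y)=\mathbb E[\mathsf h_k(G)\mid Y],\qquad \lambda_k=\mathbb E\zeta_k(Y)^2.$$
Then $\lambda_0=1$, $\lambda_1=\lambda_2=0$ and $\lambda_k\le1$.

Under $\mathbb P$, the vector $b$ is independent of $\theta$ and has the same law as under $\mathbb Q$. Given $(\theta,b)$, the rows $M_i$ are independent. For a multi-index $a\in\mathbb N^d$ with $|a|=k$, the Hermite generating function gives
$$\mathbb E_{\mathbb P}[\mathsf h_a(M_i)\mid\theta,b]=\sqrt{k!/a!}\;\theta^a\,\zeta_k(b_i).$$

Expand $F$ in the Hermite basis in $M$. The constant term has equal expectations under both laws. The Cauchy–Schwarz inequality and the multinomial theorem give
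$$|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|^2\le\Lambda\operatorname{Var}_{\mathbb Q}F,$$
where, with $\theta'$ an independent copy of $\theta$,
$$\Lambda=\sum_{1\le t\le10^{-6}d^3/n^2}\mathbb E\langle\theta,\theta'\rangle^t\sum_{k_1+\dots+k_n=t}\ \prod_{i=1}^n\lambda_{k_i}.$$

The spherical moments satisfy $0\le\mathbb E\langle\theta,\theta'\rangle^t\le(t/d)^{t/2}$. A nonzero product has at most $t/3$ nonzero indices $k_i$. Choosing a composition of $t$ and then its positions bounds the inner sum by $2^t(3en/t)^{t/3}$.

The term of order $t$ is therefore at most
$$\big[5(tn^2/d^3)^{1/6}\big]^t\le2^{-t}.$$
It tends to zero for each fixed $t$. Dominated convergence gives $\Lambda=o(1)$. □

**Corollary 4.1.** *Let $n^{2/3+\varepsilon}\le n-m=o(n)$ for some fixed $\varepsilon>0$. Assume that, for each $\rho\in(\rho^*,1/2)$, no randomized polynomial-time algorithm distinguishes the above $\mathbb P$ and $\mathbb Q$ with error $o(1)$. Then $\rho^*$ is the supremum of the fractions $\rho$ for which uniform recovery, in the sense of Theorem 4.1(1), is possible in polynomial time.*

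*Proof.* For $\rho<\rho^*$, use Theorem 3.3 with $N=O(\log n)$. For $\rho^*<\rho<1/2$, use Theorem 4.1. For $\rho\ge1/2$, a decoder would also recover signals of a smaller sparsity, after keeping the largest entries of its output. This at most doubles its error, which does not affect the proof of Theorem 4.1(1). □

## 5. Conclusion and Future Research Problems

The strong LP threshold is not a computational barrier for binary signals at any fixed Gaussian sampling ratio. For real sparse signals at sampling ratios sufficiently close to one, LSP raises the uniformly recoverable fraction from $0.239$ to any value below $\rho^*>0.3108$. These guarantees are unconditional. The optimality of $\rho^*$ rests on the hardness assumption in Corollary 4.1, which Theorem 4.1 verifies for low-degree tests.

The following problems remain open.

- Does Theorem 3.1 extend to arbitrary real sparse signals at every sampling ratio? Step 2 of its proof uses the binary alphabet to turn constant conditional variance into discreteness.
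- What is the least sampling ratio at which all binary signals can be recovered efficiently and stably? We do not claim that $\alpha_0$ is optimal.
- Can the lookahead be replaced by a practical rule for choosing the weight matrix and the step?

## Appendix A. Proof of (1.5)

Let $\varphi$ be the standard normal density.

**Lower bound.** Put $\lambda=7/12$ and
$$p(t)=(t^2-1+\lambda|t|)_+,\qquad q(t)=(1-t^2+\lambda|t|)_+.$$
Then $p(t)>0$ exactly when $|t|>3/4$, and $q(t)>0$ exactly when $|t|<4/3$.

For an admissible pair, let $E=\{Y\ne G\}$. The variable
$$\mathbf 1_{\{|Y|>3/4\}}\big(G^2-1+\lambda\operatorname{sign}(Y)G\big)$$
has mean zero. It equals $p(G)$ off $E$ and is at least $-q(G)$ on $E$. Therefore
$$\mathbb Ep(G)\le\mathbb E[(p+q)(G);E].$$

On $|t|\le3/4$ we have $p+q\le1+\lambda^2/4<2\lambda$. On $3/4\le|t|\le4/3$ we have $p+q=2\lambda|t|$, and beyond this range it increases with $|t|$. Thus $p+q>2\lambda$ exactly when $|t|>1$. It follows that
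$$\mathbb Ep(G)\le2\lambda\Pr(E)+\mathbb E[(p+q)(G)-2\lambda;\ |G|>1].$$
Rearrange and use $(t\varphi)'=(1-t^2)\varphi$ and $\varphi'=-t\varphi$. This gives
$$\begin{aligned}
\Pr(E)&\ge\Pr(|G|>1)+\frac{\mathbb E[p(G);|G|\le1]-\mathbb E[q(G);|G|>1]}{2\lambda}\\
&=\Pr(|G|>1)+\tfrac{16}7\varphi(\tfrac34)-\tfrac97\varphi(\tfrac43)-2\varphi(1)=0.31081\ldots
\end{aligned}$$

**Upper bound.** We construct an admissible $Y$ that equals $G$ whenever $|G|\le1$. Write $v(t)=(t,t^2-1)$. Admissibility means $\mathbb E[v(G)\mid Y]=0$.

For $0<|t|<1$, put $\psi(t)=t^{-4}\varphi(1/t)$. Since $v(-1/t)=-v(t)/t^2$,
$$\mathbb E[v(G);\,-1/G\in dt]=-v(t)\psi(t)\,dt.$$
At $|t|=e^{-r}$ we have $\ln(\psi/\varphi)=4r-\sinh2r$. Hence there is $t_1\in(0,1)$ such that $\psi<\varphi$ for $0<|t|<t_1$ and $\psi>\varphi$ for $t_1<|t|<1$.

When $|G|>1$, let $t=-1/G$, and set $Y=t$ with probability $\min\{1,\varphi(t)/\psi(t)\}$. Together with the outcomes $|G|\le1$, the outcomes assigned so far contribute
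$$v(t)\Delta(t)\,dt,\qquad \Delta=(\varphi-\psi)_+,$$
to $\mathbb E[v(G);Y\in dt]$. The function $\Delta$ on $(-1,1)$ is even and supported on $[-t_1,t_1]$.

Split the unassigned outcomes into events $E_+$ and $E_-$ according to the sign of $G$. On both, $1<|G|<1/t_1$. Thus
$$\mathbb E[v(G);E_\pm]=(\pm a,b),\qquad a,b>0,\qquad \frac ab\ge\frac{t_1}{1-t_1^2}.$$
The identity $\mathbb E(G^2-1)=0$ gives $2b=\int(1-t^2)\Delta(t)\,dt$. Consequently,
$$k_\pm(t)=\frac{\Delta(t)}2\Big(\frac{1-t^2}b\mp\frac ta\Big)$$
are probability densities.

On $E_\pm$, draw $Y$ independently from $k_\pm$. These outcomes contribute the density
$$k_+(t)(a,b)+k_-(t)(-a,b)=-v(t)\Delta(t),$$
which cancels the earlier contribution. The pair is admissible, and
$$\rho^*\le\Pr(|G|>1)=0.31731\ldots$$
This proves (1.5). □

## References

[1] S. Arora, B. Barak and D. Steurer, Subexponential algorithms for unique games and related problems, *J. ACM*, **62**:5 (2015), Article 42.

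[2] E.J. Candès and T. Tao, Decoding by linear programming, *IEEE Trans. Inf. Theory*, **51**:12 (2005), 4203–4215.

[3] A. Damian, L. Pillaud-Vivien, J.D. Lee and J. Bruna, Computational-statistical gaps in Gaussian single-index models, in: *Conference on Learning Theory*, 2024.

[4] I. Diakonikolas, D.M. Kane, A. Pensia, T. Pittas and A. Stewart, Statistical query lower bounds for list-decodable linear regression, in: *Advances in Neural Information Processing Systems*, 2021.

[5] D.L. Donoho, High-dimensional centrally symmetric polytopes with neighborliness proportional to dimension, *Discrete Comput. Geom.*, **35** (2006), 617–652.

[6] D.L. Donoho, I. Johnstone and A. Montanari, Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising, *IEEE Trans. Inf. Theory*, **59**:6 (2013), 3396–3433.

[7] D.L. Donoho and J. Tanner, Neighborliness of randomly projected simplices in high dimensions, *Proc. Natl. Acad. Sci. USA*, **102** (2005), 9452–9457.

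[8] D.L. Donoho and J. Tanner, Counting the faces of randomly-projected hypercubes and orthants, with applications, *Discrete Comput. Geom.*, **43** (2010), 522–541.

[9] C. Dwork, F. McSherry and K. Talwar, The price of privacy and the limits of LP decoding, in: *ACM Symposium on Theory of Computing*, (2007), 85–94.

[10] D. Gamarnik and I. Zadik, High dimensional linear regression using lattice basis reduction, in: *Advances in Neural Information Processing Systems*, 2018.

[11] Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$, in: *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1317, (1988), 84–106.

[12] S. Karmalkar, A. Klivans and P. Kothari, List-decodable linear regression, in: *Advances in Neural Information Processing Systems*, 2019.

[13] S. Karmalkar and E. Price, Compressed sensing with adversarial sparse noise via L1 regression, in: *Symposium on Simplicity in Algorithms*, 2019.

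[14] D. Kunisky, A.S. Wein and A.S. Bandeira, Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio, *arXiv:1907.11636*, 2019.

[15] Y.M. Lu and G. Li, Phase transitions of spectral initialization for high-dimensional non-convex estimation, *Inf. Inference*, **9** (2020), 507–541.

[16] M. Mondelli and A. Montanari, Fundamental limits of weak recovery with applications to phase retrieval, *Found. Comput. Math.*, **19** (2019), 703–773.

[17] D. Needell and J.A. Tropp, CoSaMP: Iterative signal recovery from incomplete and inaccurate samples, *Appl. Comput. Harmon. Anal.*, **26**:3 (2009), 301–321.

[18] A. Montanari and K. Zhou, High-dimensional projection pursuit: Outer bounds and applications to interpolation in neural networks, in: *Conference on Learning Theory*, 2022.

[19] P. Raghavendra and M. Yau, List decodable learning via sum of squares, in: *ACM-SIAM Symposium on Discrete Algorithms*, 2020.

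[20] M. Stojnic, Linear under-determined systems with sparse solutions: Redirecting a challenge?, *arXiv:1304.0004*, 2013.

[21] M. Wang, W. Xu and A. Tang, On the performance of sparse recovery via $\ell_p$-minimization $(0\le p\le1)$, *IEEE Trans. Inf. Theory*, **57**:11 (2011), 7255–7278.

[22] J. Wen, Binary least squares: An algorithm for binary sparse signal recovery, *J. Comput. Math.*, published online 2024, doi:10.4208/jcm.2308-m2023-0044.
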